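# What a Kaplan–Meier value search selects when instrumental variable weights cancel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under unmeasured confounding, a treatment regime can be learned from censored data by maximizing a Kaplan–Meier estimator with instrumental variable weights. The existing theory treats the weighted risk set as positive and large. However, the weights have both signs, and the search may visit regimes at which they cancel. We determine what is then selected. With a strong valid instrument and a disease that is fatal without treatment, the estimator is consistent at every regime, yet its maximizer converges to the worst regime. Kernel smoothing makes the criterion unbounded. With a weak instrument and all survival probabilities bounded away from zero, the maximized survival "probability" is, with positive limiting probability, of size $\exp\{n^{1/4}(2pV_{\max}\log n)^{1/2}\}$ on the logarithmic scale. Here $p$ is the number of covariates and $V_{\max}$ is the maximum of an explicit field of Brownian local times. The selected regime maximizes that field.

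**Keywords:** Time-to-event data, Instrumental variable, Optimal treatment regime, Negative weights, Local time.

## 1 Introduction

Value search estimates the outcome under each regime in a class and returns the regime with the largest estimate (Zhang et al., 2012). For the $t$-year survival probability, Jiang et al. (2017) used a weighted Kaplan–Meier estimator as the criterion. Their weights are nonnegative, so the criterion is always a probability.

When some confounders are unmeasured, an instrumental variable (IV) can identify the value of a regime through signed weights (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). Xia et al. (2022) put these weights into the Kaplan–Meier estimator, proposed a smoothed version, and gave consistency results for a fixed law with positive survival under every regime. With signed weights, each denominator of the product can be close to zero. Which regime does the search select when this happens?

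Some neighboring phenomena are known. Kianian et al. (2021) reported that negative IV weights can make a Cox objective irregular, and modified the weights. Swaminathan and Joachims (2015) showed that policy search can exploit the sum of importance weights, and proposed self-normalization as a cure. Under weak instruments, IV estimators converge to ratios of Gaussian variables, both in linear models (Staiger and Stock, 1997) and in nonparametric ones (Smucler et al., 2025). Those limits involve one denominator and are tight. A product limit has order $n$ denominators for each of order $n^p$ regimes, and to our knowledge the effect of their cancellation has not been determined.

We obtain three results. Firstly, at a fixed law with a strong instrument, the search can converge to the worst regime, with or without smoothing. Secondly, under weak instruments we find the exact logarithmic size of the maximum, and show that the selected regime maximizes the local time at zero of the limiting risk process. Thirdly, as the instrument strengthens, this failure becomes rare, but it concentrates on regimes whose survival probability is within an explicit factor of the smallest.

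Several ideas in the proofs are borrowed. The scale $n^{1/4}$ for centered additive functionals of a random walk goes back to Dobrushin (1955), and the martingale correction follows Papanicolaou et al. (1977). Duffy (2016) proves uniform convergence to local time for a single process, whereas we need it over a family of walks. The maximum behaves as in the random energy model of Derrida (1981). We analyze it with a truncated second moment in the manner of Berestycki (2017), and control its sign by resampling, as in the study of noise sensitivity (Benjamini et al., 1999).

Section 2 describes the estimators and Section 3 states the results. Examples and a discussion follow in Sections 4 and 5. All proofs are in Section S1.

## 2 Methodology

Let $L\in\mathbb R^p$ be the covariates, $U$ the unmeasured confounder, $Z\in\{0,1\}$ the instrument and $A\in\{0,1\}$ the treatment. The potential survival times $T^*(0),T^*(1)$ and the censoring time $C$ have continuous laws, and $T=T^*(A)$. We observe $n$ independent copies of $(L,Z,A,\tilde T,\Delta)$, where $\tilde T=\min(T,C)$ and $\Delta=I\{T\le C\}$.

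The regimes are $d_\eta(L)=I\{\tilde L^T\eta\ge0\}$, with $\tilde L=(1,L^T)^T$ and $\|\eta\|=1$. The horizon $t$ is fixed. Write
$$S^*(s;\eta)=P\{T^*(d_\eta(L))>s\},\qquad S_C(s)=P(C>s),\qquad \mu(s,\eta)=S^*(s;\eta)S_C(s),$$
and $f(z|L)=P(Z=z|L)$. The letters $c$ and $K$ denote positive constants that may change from line to line.

### 2.1 Estimators of the potential survival probability

**Assumption 1** (Censoring). $C$ is independent of $(L,U,Z,A,T^*(0),T^*(1))$, and $S_C(t)>0$.

**Assumption 2** (Valid IV). $\{T^*(0),T^*(1)\}\perp(Z,A)\mid L,U$. Also $Z\perp U\mid L$ and $0<f(1|L)<1$.

**Assumption 3** (Independent compliance type). $P(A=1|Z=1,L,U)-P(A=1|Z=0,L,U)=\delta(L)>0$.

The weights are
$$\xi_i=\frac{(2Z_i-1)(2A_i-1)}{\delta(L_i)f(Z_i|L_i)},\qquad W_i(\eta)=\xi_iI\{A_i=d_\eta(L_i)\}.$$
Conditioning on $(L,U)$ gives, for bounded $g$,
$$E\{W(\eta)g(T,C)\}=E\,g\{T^*(d_\eta(L)),C\}.\tag{1}$$

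Put $s_i=\min(\tilde T_i,t)$ and relabel the patients so that $s_1\ge\dots\ge s_n$, breaking ties by the original index. Let $N=\#\{i:\tilde T_i>t\}$ and $R_k(\eta)=\sum_{i\le k}W_i(\eta)$. The estimator of Xia et al. (2022) is
$$\hat S^*_I(t;\eta)=\prod_{k>N}\left\{\frac{R_{k-1}(\eta)}{R_k(\eta)}\right\}^{\Delta_k}.\tag{2}$$
Patients of weight zero are omitted, and common factors of consecutive deaths are cancelled. A regime that still has a zero denominator is left out of the search. Let $\hat\eta_I$ be a maximizer of (2).

The smoothed estimator $\hat S^*_{SI}$ replaces $I\{A_i=d_\eta(L_i)\}$ by $\Phi\{(2A_i-1)\tilde L_i^T\eta/h\}$, where $\Phi$ is the standard normal distribution function and $h=c_0n^{-1/3}\operatorname{sd}(\tilde L^T\eta)$. The indicator is kept when $h=0$.

### 2.2 The risk set as a random walk

Read backwards in time, $R_k$ is a random walk. Without censoring, (2) telescopes to a single ratio. With censoring, a step towards zero caused by a death produces a large factor, and a step away from zero caused by a censoring does not undo it. Our results describe how these factors accumulate.

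## 3 Asymptotic properties

We begin with a fixed law. In the first theorem, the $\xi_i$ may be replaced by estimates $\hat\xi_i$.

**Condition 1:** $p\ge2$, and $L$ is supported on the closed unit ball, with density bounded away from zero and infinity. The functions $\delta(\cdot)$ and $f(z|\cdot)$ are Lipschitz and bounded away from zero. At some boundary point $l_0$, $f(1|l_0)$ is rational.

**Condition 2:** $T^*(0)\le\tau<C$ almost surely for some $\tau\in(0,t)$. For $z,j\in\{0,1\}$, the sub-density of $\{Z=z,A=1,\tilde T=s,\Delta=j\}$ given $L$ lies in $[c,K]$ for $s\in(\tau,t]$, and $P(Z=z,A=1,\tilde T>t\mid L)\ge c$.

**Condition 3:** The $\hat\xi_i$ depend only on $(L_j,Z_j,A_j)_{j\le n}$ and possibly on independent random numbers. For some $\beta>0$, $\max_i|\hat\xi_i-\xi_i|=O_p(n^{-\beta})$. Almost surely, no nonempty subset of the $\hat\xi_i$ sums to zero.

The rationality requirement holds under equal randomization, and also whenever $f(1|\cdot)$ is nonconstant on the boundary. Condition 2 describes a disease that is fatal without treatment, in a study with minimum follow-up $\tau$. The last part of Condition 3 rules out division by zero in (2), and an arbitrarily small jitter enforces it.

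**Theorem 3.1** *Under Assumptions 1–3 and Conditions 1–3, the following hold.*

*(1) $\hat S^*_I(t;\eta)\to_pS^*(t;\eta)$ for every $\eta$.*

*(2) For every $r>0$, $P\{\max_\eta\hat S^*_I(t;\eta)>n^r\}\to1$.*

*(3) $P\{\sup_\eta\hat S^*_{SI}(t;\eta)=\infty\}\to1$.*

*(4) If either criterion is at least 1 at $\hat\eta$ with probability tending to one, then $S^*(t;\hat\eta)\to_p0$. In particular,*
$$S^*(t;\hat\eta_I)\to_p0,\qquad\text{whereas}\qquad\max_\eta S^*(t;\eta)=P\{T^*(1)>t\}>0.$$

By part (4), truncating the criterion to $[0,1]$ does not help. The theorem does not contradict Xia et al. (2022), who require $S^*(t;\eta)>0$. That requirement fails here for one regime, the one that treats nobody. It can be restored by moving $T^*(0)$ beyond $t$ with probability $n^{-2}$, which changes the sample with probability at most $1/n$. Hence consistency is not uniform over their model, even when the strength of the instrument is fixed.

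We next keep every survival probability bounded away from zero and let the instrument be weak.

**Condition 4:** The law of $(L,U,Z,T^*(0),T^*(1),C)$ is fixed, and for some $\lambda>0$,
$$P(A=1|Z,L,U)=\pi_0(L,U)+\lambda n^{-1/2}\kappa(L)Z.$$
The functions $\pi_0$, $1-\pi_0$, $\kappa$, $1/\kappa$ and $f$ are bounded away from zero. The functions $\kappa$ and $f$ are known.

Write $P_n$ for the resulting law and $P_0$ for the law with $\lambda=0$. Since (2) is invariant under rescaling of the weights, we now take
$$\xi=\frac{(2Z-1)(2A-1)}{\kappa(L)f(Z|L)}.$$
In particular, $\lambda$ need not be known.

**Condition 5:** $p\ge1$, and $L$ is supported on a compact convex set, with density bounded away from zero and infinity. For $z=0,1$, the variable $\kappa(L)f(z|L)$ has a bounded density.

**Condition 6:** Under $P_0$, the sub-densities of $\{\tilde T=s,\Delta=j\}$ given $(L,A)$, $j=0,1$, lie in $[c,K]$ and are uniformly Lipschitz in $s\in[0,t]$. Moreover, $P_0(\tilde T>t\mid L,A)\ge c$.

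Define the risk process $X_n(s,\eta)=n^{-1/2}\sum_iW_i(\eta)I\{\tilde T_i\ge s\}$ for $s\le t$. By (1) and Donsker's theorem under contiguous alternatives (van der Vaart and Wellner, 1996, Section 3.10), it converges weakly to a continuous Gaussian field $X$ with
$$EX(s,\eta)=\lambda\mu(s,\eta),\qquad\operatorname{cov}\{X(s,\eta),X(s',\eta')\}=E_0[W(\eta)W(\eta')I\{\tilde T\ge s\vee s'\}].$$

Let $m$ be the density of $\tilde T$ under $P_0$, and let $\phi_\epsilon$ be the $N(0,\epsilon^2)$ density. Put
$$\psi_j(u)=E_0\big[(1-e^{\mathrm iuW(\eta)})I\{\Delta=j\}\mid\tilde T=s\big],\qquad
\sigma^2(s,\eta)=\pi\int_{\mathbb R}\operatorname{Re}\frac{\psi_0(u)\psi_1(u)}{\psi_0(u)+\psi_1(u)}\,\frac{du}{u^2},$$
and
$$V(\eta)=\lim_{\epsilon\to0}V^{\epsilon}(\eta),\qquad V^{\epsilon}(\eta)=\int_0^t\sigma^2(s,\eta)m(s)\phi_\epsilon\{X(s,\eta)\}\,ds.\tag{3}$$
Thus $V(\eta)$ is a weighted local time of $X(\cdot,\eta)$ at zero. If, given $\tilde T=s$, $\Delta$ is independent of $W$ and has mean $q_0$, then $\sigma^2=\pi^2q_0(1-q_0)E_0(|W|\mid\tilde T=s)$.

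**Theorem 3.2** *Let $a_n=n^{1/4}(\log n)^{1/2}$ and $\log_+x=\log\max(x,1)$. Under Assumptions 1–3 and Conditions 4–6, the following hold.*

*(1) $V$ has a continuous version. For each $\eta$, the event $\{V(\eta)>0\}$ has positive probability and agrees almost surely with the event that $X(\cdot,\eta)$ has a zero in $(0,t)$.*

*(2) Jointly with $X_n\rightsquigarrow X$,*
$$a_n^{-1}\log_+\max_\eta\hat S^*_I(t;\eta)\rightsquigarrow\Big\{2p\max_\eta V(\eta)\Big\}^{1/2}.$$

*(3) Every subsequential weak limit $(X,\eta_\infty)$ of $(X_n,\hat\eta_I)$ satisfies $V(\eta_\infty)=\max_\eta V(\eta)$ almost surely.*

On $\{\max V>0\}$, the search therefore rewards a regime for the time that its risk process spends at zero. High survival raises the mean of $X$ and so works against selection. The next theorem quantifies this. Choose constants $c_\pm>0$ such that
$$c_-\le\frac{P_0(A=a|L,U)}{\kappa^2(L)f(0|L)f(1|L)}\le c_+,\qquad a=0,1.$$

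**Theorem 3.3** *Under the conditions of Theorem 3.2, for every $\epsilon>0$,*
$$\lim_{\lambda\to\infty}P\Big\{S^*(t;\eta)\le\frac{c_+}{c_-}\min_{\eta'}S^*(t;\eta')+\epsilon\ \text{ for every maximizer }\eta\text{ of }V\ \Big|\ \max V>0\Big\}=1.$$

## 4 Examples

**Example 4.1** (Randomized trial with noncompliance). Let $L$ be uniform on the unit disc, $U$ uniform on $[0,1]$ and $Z$ Bernoulli$(1/2)$, independently. Set
$$P(A=1|Z,L,U)=0.05+0.05U+(0.8+0.05L_1)Z.$$
Let $T^*(0)$ be uniform on $[0,1]$, $T^*(1)$ exponential with rate $(1+U)/100$, $C$ uniform on $[1,3]$, and $t=2$. Conditions 1–3 hold with the true weights, and $\delta(L)\ge0.75$. The optimal regime has survival probability above $0.96$. That of the selected regime tends to zero.

**Example 4.2** (Weak encouragement). Let $L$ and $U$ be independent and uniform on $[-2,2]^2$ and $[-1,1]$. Take $f(1|L)=\operatorname{expit}(L_1+L_2)$, $\kappa=\{f(0|L)f(1|L)\}^{-1/2}$ and $\pi_0=1/2+bU$ with $0\le b<1/2$. Let $C$ be exponential, and let $T^*(a)$ be exponential with rate $\exp\{a(L_2-L_1)+U\}$.

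Conditions 4–6 hold with $c_+/c_-=(1+2b)/(1-2b)$. For $b=0$, Theorem 3.3 singles out exactly the worst regimes. In that case, Lévy's arcsine law also gives $P\{V(\eta)>0\}\to(2/\pi)\arccos\sqrt{\mu(t,\eta)}$ as $\lambda\to0$. This is one half for a regime under which half of the patients remain at risk at $t$.

## 5 Discussion

The failure comes from the product form. By (1), the linear criterion $n^{-1}\sum_iW_i(\eta)I\{\tilde T_i>t\}$ has mean proportional to $S^*(t;\eta)$. The standard uniform bound for such criteria (see Kitagawa and Tetenov, 2018) shows that its maximizer has vanishing regret under Conditions 1–3, and regret $O_p(1/\lambda)$ under Conditions 4–6.

Our results concern global maximization, and a numerical optimizer may miss the narrow peaks that we find. The proof of Theorem 3.1 gives no practical sample size. Theorem 3.2 treats the unsmoothed estimator with known weights. It does not assert that $V$ has a unique maximizer, and it does not locate $\hat\eta_I$ on $\{\max V=0\}$. We have not analyzed the doubly robust estimator.

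## S1 Proofs of the main results

### Proof of Theorem 3.1

*Part (1).* Fix $\epsilon>0$ and consider the regimes with $P\{d_\eta(L)=1\}\ge\epsilon$. For these, $\mu(s,\eta)\ge c\epsilon$ on $[0,t]$. Define
$$\bar Y(s)=n^{-1}\sum_iW_iI\{\tilde T_i\ge s\},\qquad\bar N(s)=n^{-1}\sum_iW_i\Delta_iI\{\tilde T_i\le s\}.$$
By (1), Condition 3 and the Glivenko–Cantelli theorem for VC classes, they converge to $\mu(s,\eta)$ and $-\int_0^sS_C\,dS^*(\cdot;\eta)$, uniformly in $(s,\eta)$.

Smoothing does not alter these limits. It changes the weights by $o_p(1)$ outside a slab of half-width $n^{-1/4}$ around the hyperplane, and such slabs have uniformly vanishing empirical mass.

The jumps of $\bar N$ are $O_p(1/n)$ and its total variation is $O_p(1)$. Since $\mu$ is monotone in $s$, integration by parts gives, for both estimators and uniformly over these regimes,
$$\log\hat S^*(t;\eta)=-\int_0^t\frac{d\bar N}{\mu}+o_p(1)=\log S^*(t;\eta)+o_p(1).\tag{4}$$
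If $P\{d_\eta(L)=1\}=0$, every patient with nonzero weight dies by time $\tau$. Once the sample contains an untreated patient, (2) telescopes to $0=S^*(t;\eta)$. This proves (1).

*Part (2).* Write $f(1|l_0)=a/(a+b)$ with positive integers $a,b$, and put $\omega=(a+b)/\delta(l_0)$. Fix $0<\beta'<\min\{\beta,1/(p+1)\}$ and an integer $k_0>(r+1)/\beta'$.

A cap of the ball with probability $1/n$ has diameter $O(n^{-1/(p+1)})$. Since $p\ge2$, for any fixed $J$ we can choose $J$ disjoint such caps within distance $O(n^{-1/(p+1)})$ of $l_0$. Each cap is the treated set of a linear regime. Under that regime, the patients with nonzero weight and $\tilde T>\tau$ are exactly the patients in the cap with $\tilde T>\tau$.

Call $a$ such patients with $Z=1$ a positive group, and $b$ such patients with $Z=0$ a negative group. Their total weights are $\pm\omega+o_p(n^{-\beta'})$. Call a cap *suitable* if its patients with $\tilde T>\tau$, in decreasing order of $\tilde T$, form the groups
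$$\underbrace{(+,-),\dots,(+,-)}_{k_0\text{ pairs}},\ +,\ -,\ -,$$
with the first group beyond $t$ and the others in prescribed disjoint subintervals of $(\tau,t]$.

Suitability prescribes the counts in finitely many cells, each of probability between $c/n$ and $K/n$. By Poisson approximation, the $J$ suitability events are asymptotically independent, with limiting probabilities bounded below by a constant $c_1>0$ that does not depend on $J$.

In a suitable cap, suppose that the positive groups have no deaths by time $t$ and that all patients in the first $k_0$ negative groups die. With probability tending to one, the contributions to (2) are then as follows.

- The $j$th of these negative groups contributes $\{\omega+o(1)\}/r_j$, where $0<|r_j|\le n^{-\beta'}$.
- The last two groups contribute $1$ if all their members are censored, and $-1+o(1)$ if all die.
- The deaths up to $\tau$ telescope to $\{-\omega+o(1)\}/R_n$, where $0<|R_n|\le Kn$.

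One of the two choices for the last two groups therefore gives $\hat S^*_I\ge cn^{\beta'k_0-1}>n^r$.

Given all $(L_i,Z_i,A_i,\tilde T_i)$ and the weights, the relevant $\Delta_i$ are independent with means in $[c,1-c]$. So the required pattern occurs in each suitable cap independently, with probability at least some $c_2>0$. The limiting failure probability is at most $(1-c_1c_2)^J$, and $J$ is arbitrary.

*Part (3).* Let $N'=\#\{i:\tilde T_i>\tau\}$. These patients are all treated. Project their covariates onto the first two coordinates. The convex hull of the projections converges to the disc, so its number of edges diverges.

Given these patients and their covariates, each independently has $\{Z=z,\tilde T>t\}$ with probability at least $c$, for either $z$. Considering disjoint edges, with probability tending to one some edge joins two patients $i,j\le N$ with $\hat\xi_i\hat\xi_j<0$. Also with probability tending to one, some $N<k<N'$ has $\Delta_k=1$ and $\Delta_{k+1}=0$. Then $R_k$ occurs exactly once, as a denominator, in
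$$\hat S^*_{SI}=\frac{R_{N'}}{R_n}\prod_{l=N+1}^{N'}\Big(\frac{R_{l-1}}{R_l}\Big)^{\Delta_l}.$$

Let $u_0$ be the outward unit normal of the edge. Almost surely, the only tie among $u_0^TL_1,\dots,u_0^TL_{N'}$ is between $i$ and $j$, at the maximum. Take a short closed arc of directions $u$ around $u_0$ on which all the other strict orderings persist, with $i$ leading at one end and $j$ at the other.

Let $\eta\propto(-x,u^T)^T$. A treated patient has weight $\hat\xi_l\Phi\{(u^TL_l-x)/h_u\}$, where $h_u=c_0n^{-1/3}\operatorname{sd}(u^TL)$. As $x\to\infty$, a sum of such weights is dominated by the term with the strictly largest projection. Hence, for large $x$:

- $R_k$ has opposite signs at the two ends of the arc.
- For $N\le l\le N'$ with $l\ne k$, the difference $R_l-R_k$ involves neither $i$ nor $j$, so it never vanishes on the arc.
- $R_n$ is uniformly close to $\sum_{A_l=0}\hat\xi_l\ne0$.

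Being analytic on the arc, $R_k$ has an isolated zero at which it changes sign. No other factor vanishes there. Thus $\hat S^*_{SI}\to+\infty$ from one side.

*Part (4).* We have $\max_\eta S^*(t;\eta)=P\{T^*(1)>t\}<1$. By (4), with probability tending to one, every regime at which a criterion is at least 1 has $P\{d_\eta(L)=1\}<\epsilon$. Such a regime has $S^*(t;\eta)<\epsilon$. By part (2), this applies to $\hat\eta_I$. ∎

### Proof of Theorem 3.2

We first make some reductions and prove three lemmas.

The likelihood ratio of one complete observation under $P_n$ and $P_0$ is $1+O(n^{-1/2})$ and has mean one. By the Cauchy–Schwarz inequality,
$$P_n(\mathcal A)\le KP_0(\mathcal A)^{1/2}\tag{5}$$
for every event $\mathcal A$. We may therefore bound all exceptional probabilities under $P_0$.

Except when invoking empirical process results, we condition on $s_1,\dots,s_n$ and assume $N\ge cn$, which has probability tending to one. The patients are then independent. Let $\mathcal F_k$ be generated by the first $k$ of them. An event holds *with overwhelming probability* if its complement has probability $O(n^{-r})$ for every $r$, uniformly in the conditioning and the regimes involved. Put
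$$\rho(\eta,\eta')=P\{d_\eta(L)\ne d_{\eta'}(L)\},\qquad H(y)=(1+|y|)^{-1}.$$

Under $P_0$, $Z\perp(A,\tilde T,\Delta)\mid L$. Conditions 4–6 therefore give the following facts.

- Each step $W_k$ has mean zero, and either vanishes or satisfies $c\le|W_k|\le K$.
- The nonzero part of its law has a density bounded by $K$, and each sign has probability at least $c$.
- For $k>N$, the same is true of the restriction of this law to $\{\Delta_k=j\}$.

The set $\{|w|\le 2K:1-\cos uw\le\epsilon(u^2\wedge1)\}$ has Lebesgue measure $O(\sqrt\epsilon)$, uniformly in $u\neq0$. Applying this to the step laws and their symmetrizations gives
$$c(u^2\wedge1)\le\operatorname{Re}\psi_j(u)\le|\psi_j(u)|\le K(u^2\wedge1),\qquad|Ee^{\mathrm iuW_k}|\le e^{-c(u^2\wedge1)}.\tag{6}$$
The upper bound on $\psi_j$ uses the zero mean.

A *modified walk* for $\eta$ is one in which at most $p$ steps are replaced by constants bounded by $K$. The original walk is a special case.

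**Lemma S1** *Let $g_k$ be deterministic functions with $\|g_k\|_1+\|g_k\|_\infty\le Q$, and let $x\ge1$. Parts (1) and (2) hold for modified walks.*

*(1) $P\{\sum_k|g_k(R_k)|>KQ\sqrt n\,x\}\le e^{-x}$.*

*(2) If the Fourier transforms satisfy $|\hat g_k(u)|\le Q(\epsilon\sqrt n|u|)^{1/2}$ for some $\epsilon\in[n^{-1/2},1]$, then $P\{|\sum_kg_k(R_k)|>KQ\sqrt n\,\epsilon^{1/4}x\}\le e^{-x}$.*

*(3) Fix $\alpha\in(0,1)$. If $\rho(\eta,\eta')\ge n^{\alpha-1}$, then with overwhelming probability $\sum_kH\{R_k(\eta)\}H\{R_k(\eta')\}\le n^{1/2-\alpha/7}$.*

**Proof.** We use the John–Nirenberg argument (Garsia, 1973). Suppose that $Y_0=0,Y_1,\dots,Y_n$ is adapted, has increments bounded by $D$, and satisfies $E(|Y_n-Y_k|\mid\mathcal F_k)\le D$ for all $k$. Between two stopping times its conditional mean absolute change is at most $2D$. So after any stopping time it moves by more than $4D$ with probability at most $1/2$. Iterating,
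$$P\{\max_k|Y_k|>5Dj\}\le2^{-j}.\tag{7}$$

The law of a sum $\Sigma_j$ of $j$ random steps consists of an atom of mass at most $e^{-cj}$ and a density. Decompose according to the first nonzero step. This shows that the density is bounded by $K$. By (6), it also shows that the Fourier transform of the density has norm at most $Kje^{-cj}$ in $L^2(|u|>1)$. Plancherel's identity gives
$$|Eg(y+\Sigma_j)|\le K\int_{-1}^1|\hat g(u)|e^{-cju^2}du+Ke^{-cj}(\|g\|_1+\|g\|_\infty).\tag{8}$$
Replacing $p$ steps by constants changes only $c$ and $K$.

Applied to $|g_k|$, the bound (8) is at most $KQ/\sqrt j$. Sum over $j$ and apply (7) to obtain (1).

Under the hypothesis of (2), the sum of (8) over $j\le n$ is at most $KQ(\epsilon\sqrt n)^{1/2}n^{1/4}$. Expanding the square and conditioning on the earlier index gives
$$E\Big[\Big\{\sum_{j>k}g_j(R_j)\Big\}^2\,\Big|\,\mathcal F_k\Big]\le KQ\sqrt n\cdot KQ(\epsilon\sqrt n)^{1/2}n^{1/4}\le KQ^2n\epsilon^{1/2}.$$
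Now (7) gives (2).

For (3), let $r=n^{\alpha/6}$ and use
$$H(y)H(y')\le I\{|y|\le r,|y'|\le r\}+\{H(y)+H(y')\}/r.$$
The walks stay in $[-Kn,Kn]$. By (1), the second term therefore sums to at most $Kn^{1/2-\alpha/6}\log^3n$ with overwhelming probability.

For the first term, take a block of $j$ steps and condition on its covariates and treatments. Let $j_1$ count the steps with $A=d_\eta$, and $j_2$ those with $A=d_{\eta'}\ne d_\eta$. The $\xi_k$ are now independent two-valued variables, with probabilities and gaps bounded below. By the Kolmogorov–Rogozin inequality, a sum of $j'$ of them falls in a given interval of length $2r$ with probability at most $Kr(1+j')^{-1/2}$.

Apply this to the two disjoint sets of steps in turn. From any starting points, both walks end in $[-r,r]$ with probability at most
$$Kr^2E\big[\{(1+j_1)(1+j_2)\}^{-1/2}\big]\le\frac{Kr^2}{j\sqrt{\rho(\eta,\eta')}}.$$
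Here we used Cauchy–Schwarz and the bound $E(1+j_i)^{-1}\le1/Ej_i$ for sums of independent Bernoulli variables. The sum over $j$ is at most $Kn^{1/2-\alpha/6}\log n$, and (7) completes the proof. ∎

**Lemma S2** *The function $\sigma^2$ lies in $[c,K]$ and is Lipschitz with respect to $|s-s'|+\rho(\eta,\eta')$. Let $\ell(y)=\log\max(|y|,n^{-p-2})$. For every modified walk there are martingale differences $F_k$, $k>N$, with $|F_k|\le KH(R_{k-1})\log n$, such that*
$$\sum_{k>N}\Delta_k\{\ell(R_{k-1})-\ell(R_k)\}=M+O(\log n),\qquad M=\sum_{k>N}F_k.\tag{9}$$
*Moreover, $E(F_k^2|\mathcal F_{k-1})=b_k(R_{k-1})$ for a deterministic function $b_k\le KH^2\log^2n$. At constant steps $F_k=0$, and at the others $\int b_k=\sigma^2(s_k,\eta)+O(1/n)$.*

**Proof.** Fix $\eta$, and write $\psi=\psi_0+\psi_1$ and $q=\psi_1/\psi$. On $[-1,1]$, the functions $\psi_j(u)/u^2$ have bounded derivatives and $|\psi(u)/u^2|\ge c$. So $q$ and its first two derivatives are bounded there.

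Next write $\psi_j=\zeta_j-\chi_j$, where $\chi_j$ is the Fourier transform of a bounded density on $[-K,K]$ with mass $\zeta_j\ge c$. With $\zeta=\zeta_0+\zeta_1$,
$$q-\zeta_1/\zeta=\frac{\zeta_1\chi_0-\zeta_0\chi_1}{\zeta\psi}.$$
The numerator and its first two derivatives are bounded in $L^2$. On $|u|\ge1$, the function $1/\psi$ and its first two derivatives are bounded. Thus $q-\zeta_1/\zeta$ has bounded Sobolev norm of order two.

By Plancherel and Cauchy–Schwarz, $q$ is the Fourier transform of a real signed measure $\nu_s$ with
$$\int(1+|x|)\,|\nu_s|(dx)\le K,\qquad\int(1+|x|)\,|\nu_s-\nu_{s'}|(dx)\le K|s-s'|.\tag{10}$$
The second bound follows by taking differences in the same formulas, because the densities change by at most $K|s-s'|$ in supremum norm.

Define $G_s(y)=\int\ell(y+x)\nu_s(dx)$ and
$$F_s(y,w,j)=j\{\ell(y)-\ell(y+w)\}-\{G_s(y)-G_s(y+w)\}.$$
Read as an identity between measures, $\psi q=\psi_1$ says that $E\{F_s(y,W,\Delta)\mid\tilde T=s\}=0$ for every $y$. Set $F_k=F_{s_k}(R_{k-1},W_k,\Delta_k)$ at the random steps.

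For bounded $w$, we have $|\ell(y)-\ell(y+w)|\le KH(y)\log n$. Since $H(y+x)\le(1+|x|)H(y)$, (10) gives the bounds on $F_k$ and $b_k$. For $|y|\le Kn$, it also gives
$$|G_s(y)|\le K\log n,\qquad|G_s(y)-G_{s'}(y)|\le K|s-s'|\log n.$$
Summation by parts proves (9), each constant step costing $O(\log n)$.

The function $\log|y|-\log|y+w|$ is, up to sign, $\pi$ times the Hilbert transform of the indicator of an interval of length $|w|$. Its Fourier transform has modulus $\pi|1-e^{\mathrm iuw}|/|u|$. Replacing $\log|\cdot|$ by $\ell$ changes it by $O(1/n)$ in $L^2$. Hence
$$\int b_k=\pi\int\big\{|1-q|^2\operatorname{Re}\psi_1+|q|^2\operatorname{Re}\psi_0\big\}\frac{du}{u^2}+O(1/n).$$
The braces equal $\operatorname{Re}(\psi_0\psi_1/\psi)$. By (6), they are comparable to $u^2\wedge1$, so $c\le\sigma^2\le K$.

Finally, the map $(z_0,z_1)\mapsto z_0z_1/(z_0+z_1)$ is Lipschitz on the convex set $\{\operatorname{Re}z_j\ge c|z_j|,\ j=0,1\}$. Changing $(s,\eta)$ to $(s',\eta')$ changes $\psi_j$ by at most $K\{|s-s'|+\rho(\eta,\eta')\}(u^2\wedge1)$. This proves the Lipschitz property. ∎

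Let $\epsilon_n$ be the smallest power of 2 that is at least $n^{-1/24}$. Define
$$V_n^\epsilon(\eta)=\frac1n\sum_{k>N}\sigma^2(s_k,\eta)\phi_\epsilon\{R_{k-1}(\eta)/\sqrt n\},\qquad V_n=V_n^{\epsilon_n},\qquad B=\sum_{k>N}b_k(R_{k-1}).$$

**Lemma S3** *(1) Under $P_n$, $(X_n,V_n)\rightsquigarrow(X,V)$ in the uniform topology, and $V$ is $\rho$-continuous. The same holds under $P_0$, with $\lambda=0$.*

*(2) For each modified walk, with $V_n$ computed from that walk, $B=\sqrt n\{V_n+o(1)\}$ with overwhelming probability.*

*(3) For each $\eta$, with overwhelming probability, $\#\{k>N:R_{k-1}R_k<0\}\ge\sqrt n\{cV_n(\eta)-o(1)\}$.*

*The $o(1)$ terms are deterministic and uniform.*

**Proof.** For a bounded VC-type class with second moments at most $r\le1$, the expected supremum of the empirical process is at most
$$K\{\sqrt{r\log(K/r)}+n^{-1/2}\log(K/r)\}$$
(Chernozhukov et al., 2014, Corollary 5.1). For $r\ge n^{-1/2}$ this is at most $Kr^{1/3}$. Summing over dyadic $r$ shows that, under $P_0$,
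$$\Omega_n=\sup_{s,\eta,\eta'}\frac{|X_n(s,\eta)-X_n(s,\eta')|}{\{\rho(\eta,\eta')+n^{-1/2}\}^{1/4}}=O_p(1).$$

For dyadic $\epsilon\ge\epsilon_n$, take a $\rho$-net of mesh $\epsilon^{12}$ with at most $K\epsilon^{-K}$ points. Since $\|\phi_\epsilon'\|_\infty\le K\epsilon^{-2}$, moving $\eta$ to the net changes $V_n^\epsilon$ and $V_n^{2\epsilon}$ by at most $K(1+\Omega_n)\epsilon$.

At each net point, Lemma S1(2) gives $|V_n^\epsilon-V_n^{2\epsilon}|\le K\epsilon^{1/8}$, except with probability $\exp(-\epsilon^{-1/8})$. Summing over net points and scales, for every $x>0$,
$$\lim_{\epsilon\to0}\limsup_nP\{\|V_n^\epsilon-V_n\|_\infty>x\}=0\tag{11}$$
along dyadic $\epsilon$. By (5), this also holds under $P_n$.

For fixed bandwidths, asymptotic equicontinuity of $X_n$ and the Glivenko–Cantelli theorem for the $s_k$ give $(X_n,V_n^\epsilon)\rightsquigarrow(X,V^\epsilon)$, jointly for finitely many $\epsilon$. By (11), the $\rho$-continuous fields $V^\epsilon$, for dyadic $\epsilon$, are uniformly Cauchy in probability. Their limit is a version of $V$, and (11) proves (1).

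For (2), apply Lemma S1(2) to $g_{k-1}=b_k-(\int b_k)\phi_{\epsilon_n\sqrt n}$. Since $\int|y|^{1/2}H^2(y)\,dy<\infty$, its hypotheses hold with $Q=K\log^2n$. With $x=\log^2n$, the error is $O(\sqrt n\,\epsilon_n^{1/4}\log^4n)=o(\sqrt n)$.

For (3), choose $c'>0$ with $|\xi|\ge c'$. The same argument, applied to $I\{0<|y|<c'\}$, shows that there are at least $\sqrt n\{cV_n-o(1)\}$ indices $k>N$ with $0<|R_{k-1}|<c'$. At each of them, a sign change has conditional probability at least $c$.

If $Y$ counts the sign changes and $\tilde Y$ is its compensator, then $\exp(\tilde Y/2-Y)$ is a supermartingale. Hence $Y\ge\tilde Y/2-\log^2n$ with overwhelming probability. ∎

We now prove the theorem. For fixed $\gamma>0$, put
$$\theta=\gamma n^{-1/4}(\log n)^{1/2},\qquad\Lambda_k(\theta)=\log E(e^{\theta F_k}|\mathcal F_{k-1}).$$
Since $\theta F_k\to0$ uniformly,
$$\Lambda_k''=\{1+o(1)\}b_k,\qquad\Lambda_k'=\{1+o(1)\}\theta b_k,\qquad\Lambda_k=\{1+o(1)\}\theta^2b_k/2,\tag{12}$$
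where $b_k=b_k(R_{k-1})$. The variable $\exp(\theta M-\sum_k\Lambda_k)$ has mean one.

*Step 1: the upper bound.* Almost surely, any $p+1$ of the vectors $\tilde L_i$ are linearly independent. For a given $\eta$, consider the cone
$$\{\eta':(2d_\eta(L_i)-1)\tilde L_i^T\eta'\ge0\text{ for all }i\}.$$
It is nonzero and pointed, so it has an extreme ray. The unit vector $\eta_{\mathcal I}$ on that ray is orthogonal to exactly $p$ of the $\tilde L_i$, indexed by a set $\mathcal I$. The regimes $\eta$ and $\eta_{\mathcal I}$ agree on all patients outside $\mathcal I$.

Thus every walk in the search belongs to a list of at most $2^{p+1}n^p$ walks, indexed by $\mathcal I$, an orientation, and the treatments recommended on $\mathcal I$. Given the data of the patients in $\mathcal I$, each is a modified walk for $\eta_{\mathcal I}$.

For such a walk and $k\ge N$, the density bound in Lemma S1 gives $P(|R_k|\le n^{-p-2})\le Kn^{-p-2}+e^{-cn}$. By a union bound, with probability tending to one the left side of (9) equals $\log|\hat S^*_I(t;\eta)|$ for all $\eta$.

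The VC inequality gives $\sup_\eta\rho(\eta,\eta_{\mathcal I})=O_p(n^{-1/2})$. Replacing $\sigma^2(\cdot,\eta_{\mathcal I})$ by $\sigma^2(\cdot,\eta)$ therefore changes $V_n$ by $O_p(n^{-1/2}/\epsilon_n)=o_p(1)$.

By Markov's inequality, for any $\alpha>0$, all the listed walks satisfy $\theta M-\sum_k\Lambda_k\le(p+\alpha)\log n$ with probability tending to one. By (12) and Lemma S3(2), uniformly in $\eta$,
$$a_n^{-1}\log|\hat S^*_I(t;\eta)|\le\frac{p+\alpha}{\gamma}+\frac{\gamma V_n(\eta)}2+o_p(1).$$
Since $\max V_n$ is tight, we may optimize over arbitrarily fine finite grids of $\gamma$. This yields
$$\sup_\eta\big[a_n^{-1}\log_+\hat S^*_I(t;\eta)-\{2pV_n(\eta)\}^{1/2}\big]\le o_p(1).\tag{13}$$

*Step 2: regimes with a large modulus.* Fix an open $\rho$-ball $O$, levels $0<v_1<v_2$, and $\gamma<(2p/v_2)^{1/2}$. Let $\mathcal A$ be the event that $v_1\le V_n\le v_2$ on $O$. Take any $\alpha>0$ small enough that
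$$\varkappa:=\gamma^2(v_2+\alpha)/2+\alpha\gamma<p(1-\alpha).$$

The ball $O$ contains a regime whose hyperplane meets the interior of the support of $L$. Near that regime, $\rho(\eta,\eta')\ge c\|\eta-\eta'\|$. Indeed, the hyperplanes are locally graphs of affine functions, and the volume between two graphs is a norm of the difference of their $p$ coefficients. We can therefore choose a deterministic set $\Gamma\subset O$ of order $n^{p(1-\alpha)}$ points, with pairwise $\rho$-distances at least $n^{\alpha-1}$.

For $\eta\in\Gamma$, stop the martingale just before its predictable variation exceeds $(v_2+\alpha)\sqrt n$. In this step, $M$, $B$, $F_k$ and $\Lambda_k$ refer to the stopped martingale. Define
$$\mathcal E_\eta=\exp\Big(\theta M-\sum_k\Lambda_k\Big),\qquad\mathcal G_\eta=\{|M-\theta B|\le\alpha a_n\},\qquad Y=\frac1{|\Gamma|}\sum_{\eta\in\Gamma}\mathcal E_\eta I(\mathcal G_\eta).$$
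Under the law tilted by $\mathcal E_\eta$, (12) shows that $M-\theta B$ is $o(a_n)$ plus a martingale of variance $O(\sqrt n)=o(a_n^2)$. Hence $EY\to1$.

On $\mathcal G_\eta$ we have $\mathcal E_\eta\le n^{\varkappa+o(1)}$. The diagonal terms of $EY^2$ therefore total at most $n^{\varkappa+o(1)}/|\Gamma|\to0$.

For $\eta\ne\eta'$, the product $\mathcal E_\eta\mathcal E_{\eta'}$ equals a positive variable of mean one multiplied by
$$\prod_k\frac{E(e^{\theta(F_k+F_k')}|\mathcal F_{k-1})}{E(e^{\theta F_k}|\mathcal F_{k-1})E(e^{\theta F_k'}|\mathcal F_{k-1})}\le\exp\Big\{K\theta^2\log^2n\sum_kH(R_{k-1})H(R_{k-1}')\Big\}.$$
On the event of Lemma S1(3), the right side is $1+o(1)$. The complement of that event contributes $o(1)$, because $\mathcal E_\eta\mathcal E_{\eta'}$ is polynomially bounded on $\mathcal G_\eta\cap\mathcal G_{\eta'}$. Thus $EY^2\le1+o(1)$, and $Y\to_p1$. In particular, some $\mathcal G_\eta$ occurs with probability tending to one.

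Fix $J$, split $\Gamma$ into $J$ nearly equal parts, and apply this conclusion to each part. On $\mathcal A$, Lemma S3(2) shows that no martingale is stopped, apart from an event of vanishing probability. With the same exception, on $\mathcal A$ we obtain distinct $\eta_1,\dots,\eta_J\in\Gamma$ such that
$$\log|\hat S^*_I(t;\eta_j)|\ge(\gamma v_1-2\alpha)a_n,\qquad j=1,\dots,J.\tag{14}$$

*Step 3: the sign.* By Lemma S3(3) and a union bound over $\Gamma$, each of these $J$ walks changes sign at least $cv_1\sqrt n$ times after $N$. A sign change at $k$ forces $H(R_{k-1})\ge c$. By Lemma S1(3), any two of the walks share only $o(\sqrt n)$ sign changes. So each walk has at least $cv_1\sqrt n$ *private* indices, at which it changes sign and the other $J-1$ walks do not.

Given all $(L_i,Z_i,A_i,\tilde T_i)$, the $\Delta_k$ with $k>N$ are independent with means in $[c,1-c]$. Independently with probability $n^{-2/5}$, redraw each from its conditional law. The new sample has the same law as the old one, and the same walks and $V_n$. Given the old sample, the indicators flip independently, with probabilities between $cn^{-2/5}$ and $n^{-2/5}$.

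By Lemma S1(1), the conditional mean absolute change of $\log|\hat S^*_I(t;\eta_j)|$ is, with overwhelming probability, at most
$$Kn^{-2/5}\log n\sum_kH\{R_k(\eta_j)\}\le Kn^{1/10}\log^4n=o(a_n).$$

A flip at a private index of $\eta_j$ reverses the sign of its estimate and of none of the other $J-1$ estimates. The parities of the numbers of flips in the $J$ private sets are independent. Each has bias at most $(1-cn^{-2/5})^{cv_1\sqrt n}\to0$. Hence all $J$ new estimates are negative with probability at most $2^{-J}+o(1)$. Since $J$ is arbitrary, (14) gives
$$P\Big\{\mathcal A,\ \max_{\eta\in O}\log_+\hat S^*_I(t;\eta)<(\gamma v_1-3\alpha)a_n\Big\}\to0.\tag{15}$$

*Step 4: conclusion.* Fix $x>0$. By Lemma S3(1), there is a finite cover by $\rho$-balls such that, with limiting probability at least $1-x$, $V_n$ oscillates by less than $x$ on every ball. Apply (15) to these balls with $(v_1,v_2)=(jx,(j+2)x)$, $j\ge1$. Finitely many $j$ suffice, by tightness of $\max V_n$.

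Taking $\gamma$ near its upper limit and $\alpha$ small gives the lower bound $(2p\max V_n)^{1/2}-K\sqrt x$. This bound is trivial when $\max V_n\le2x$. Together with (13), it yields
$$a_n^{-1}\log_+\max_\eta\hat S^*_I(t;\eta)=(2p\max V_n)^{1/2}+o_p(1),\qquad V_n(\hat\eta_I)=\max V_n+o_p(1).$$
By (5), both statements hold under $P_n$. The function $\rho$ is continuous on the compact sphere, so Lemma S3(1) proves parts (2) and (3), and the continuity of $V$.

For the rest of part (1), fix $\eta$. In reversed time, $X(\cdot,\eta)$ has a nondegenerate Gaussian initial value and independent increments, with variance rate in $[c,K]$. Its mean is Lipschitz, by Condition 6 and the identity
$$\mu(s,\eta)=E_0\left[\frac{I\{A=d_\eta(L),\tilde T\ge s\}}{P_0\{A=d_\eta(L)\mid L,U\}}\right].$$
By the Cameron–Martin theorem, after a deterministic time change its law is equivalent to that of Brownian motion with a Gaussian start.

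The occupation formula now gives the almost sure limit in (3). Brownian motion hits zero in a given time interval with positive probability, and its local time at zero is positive immediately after the first hit. Since $\sigma^2m\ge c$, part (1) follows. ∎

### Proof of Theorem 3.3

Conditioning on $(L,U)$ gives
$$c_-\mu(s,\eta)\le\operatorname{var}X(s,\eta)\le c_+\mu(s,\eta).$$
Let $\eta_*$ minimize $S^*(t;\eta)$, and put $\mu_*=\mu(t,\eta_*)\in(0,1)$.

By Theorem 3.2(1), $V(\eta_*)>0$ almost surely on the intersection of the independent events $\{-1<X(t,\eta_*)<0\}$ and $\{X(0,\eta_*)-X(t,\eta_*)>1\}$. The second has probability tending to one as $\lambda\to\infty$. Hence
$$P(\max V>0)\ge\exp\Big[-\{1+o(1)\}\frac{\lambda^2\mu_*}{2c_-}\Big].$$

Let $\mathcal B$ be the set of regimes that violate the inequality in the theorem. On $[0,t]\times\mathcal B$, the centered Gaussian field $\lambda-X/\mu$ is almost surely bounded, and its law does not depend on $\lambda$. Its variance is at most
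$$\frac{c_+}{\mu(t,\eta)}\le\Big\{\frac{\mu_*}{c_-}+\frac{\epsilon S_C(t)}{c_+}\Big\}^{-1}.$$

A subsequence of $V^\epsilon$ converges to $V$ uniformly, almost surely. So, simultaneously for all $\eta$, $V(\eta)>0$ implies that $X(\cdot,\eta)$ has a zero in $[0,t]$. At such a zero the field equals $\lambda$. The Borell–TIS inequality gives
$$P\Big(\sup_{\mathcal B}V>0\Big)\le\exp\Big[-\{1+o(1)\}\frac{\lambda^2}2\Big\{\frac{\mu_*}{c_-}+\frac{\epsilon S_C(t)}{c_+}\Big\}\Big].$$
The ratio of this probability to $P(\max V>0)$ tends to zero, which proves the theorem. ∎
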